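# Tight worst-case ratios for the Generalized Bin Packing Problem with discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized Bin Packing Problem, a carrier pays for its bins and earns the profits of the non-compulsory items it loads. Baldi et al. (2014) showed that several heuristics have no worst-case ratio for this objective and asked whether any algorithm has one. We answer this question in the semi-online setting, where items may wait in a finite buffer and unprofitable bins are rejected at the end. Fix any finite catalogue of volumes and bin types, with unlimited bins and with profits in multiples of $1/M$. The answer depends on one integer $\kappa$, the largest support of a vertex of a polytope of packing patterns. If compulsory items are allowed, an asymptotic ratio exists exactly when $\kappa=1$. Without them it always exists, and its best value is $1$, $\Theta(\log M)$ or $\Theta(M^{\kappa-2})$ for $\kappa=1$, $\kappa=2$ or $\kappa\ge3$. For one bin type of integer capacity $W$ and all integer volumes, $\kappa=\lfloor\log_2(W+1)\rfloor$. We also show that offline, with $n$ non-compulsory items and unlimited bins, the best absolute ratio in pseudo-polynomial time is $n^{1/2-o(1)}$ unless P = NP.

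*Keywords:* Generalized Bin Packing Problem; semi-online algorithms; worst case analysis; knapsack polytope.

## 1. Introduction

A freight carrier lives on the difference between revenues and transportation costs, which is often much smaller than either. The Generalized Bin Packing Problem (GBPP) of Baldi et al. (2012) takes this difference as its objective. Bins have a capacity and a cost, items have a volume and a profit, and only the compulsory items have to be shipped. In practice, orders arrive over time, and the carrier must start filling a container before knowing whether it will pay for itself.

Baldi et al. (2013, 2014) began the worst case analysis of the GBPP. The second paper introduced semi-online versions of First Fit and Best Fit, which collect items in a buffer and discard unprofitable bins at the end. It showed that neither these heuristics nor First Fit Decreasing and Best Fit Decreasing have a worst-case ratio. It left open whether other algorithms do.

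Most related results concern non-negative cost functions. Seiden et al. (2003) studied online packing with several bin sizes, and Gutin et al. (2006) studied the best online ratio for two given item sizes. Dósa & He (2006) and Epstein (2010) obtained constant ratios when rejected items are charged a penalty. Baldi & Bruglieri (2017) gave the GBPP a non-negative objective and proved that it has no constant-factor polynomial algorithm unless P = NP. A ratio for costs plus penalties gives no guarantee on the net gain. Closer in spirit is the online set packing problem of Emek et al. (2012), where a set pays only when complete. There, however, each element arrives with the list of the sets that contain it.

In this paper we determine the order of the best semi-online ratio for every finite catalogue of volumes and bin types. With unlimited bins and profits in multiples of $1/M$, the classification is as follows, where $\kappa$ is defined in Section 2.

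| | $\kappa=1$ | $\kappa=2$ | $\kappa\ge3$ |
|---|---|---|---|
| No compulsory items | $1$ | $\Theta(\log M)$ | $\Theta(M^{\kappa-2})$ |
| Compulsory items allowed | $1$ | no ratio | no ratio |

The upper bounds are attained by deterministic algorithms without a buffer. The lower bounds hold for all randomized algorithms with any finite buffer. For lists without compulsory items, we also obtain tight results for limited fleets, for real data under resource augmentation, and for the offline absolute ratio.

Several ingredients are known. Splitting an input by scales of value and stopping an increasing sequence at the worst moment are standard in online optimization (Awerbuch et al., 1994; El-Yaniv et al., 2001). Lemma 2 uses the moving knife of Dubins & Spanier (1961). The upper bound on $\kappa$ is the pigeonhole argument of Gomory (1969) and Eisenbrand & Shmonin (2006). The sources of the offline result are given before Theorem 6.

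Section 2 defines the model, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Problem setting

A *catalogue* consists of positive volumes $w_1<\dots<w_d$ and a finite set $T$ of bin types. Type $t$ has capacity $W_t$ and positive integer cost $C_t$, and every volume fits into some type. Bins are unlimited, except in Theorem 3. An instance $\iota$ is a list of items. Each item has a volume from the catalogue and a profit that is a non-negative multiple of $1/M$, and is either compulsory or non-compulsory. The *gain* of a bin is the profit of its non-compulsory items minus its cost. The GBPP minimizes the negative of the total gain.

A *semi-online algorithm* knows the catalogue and the integer $M$, and has a buffer of some fixed size $k$. Before the next item is revealed, all but $k$ of the items seen must have been loaded or, if non-compulsory, rejected. Loaded items are never moved. When the list ends, the algorithm empties the buffer and may reject any bin without compulsory items, which then contributes neither cost nor profit. An *online* algorithm has $k=0$. Randomized algorithms are evaluated in expectation on a fixed list. Our lower bounds also cover time buffers, since arrivals can be spaced out.

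A *pattern* of type $t$ is a vector $x\in\mathbb Z_{\ge0}^d$ with $w\cdot x\le W_t$. Let $B$ be the largest number of items in a pattern, and let $C=\max_t C_t$. Define

$$P=\operatorname{conv}\{x/C_t : t\in T,\ x\text{ a pattern of type }t\}.$$

This polytope describes what one unit of money can ship. We let $\kappa$ be **the largest number of non-zero coordinates of a vertex of $P$**. For each non-zero vertex we fix one type and one pattern $v$ representing it, and write $C_v$ for the cost of that type. These *extreme patterns* form the set $V$.

Finally, let $u_i=\min_t C_t/\lfloor W_t/w_i\rfloor$ be the cost per item of packing volume $w_i$ on its own. The farthest point of $P$ on axis $i$ is $e_i/u_i$. Hence

$$\kappa=1\iff u\cdot x\le C_t\ \text{ for every type }t\text{ and every pattern }x\text{ of type }t.\tag{1}$$

## 3. Worst case results

Following Baldi et al. (2014), an algorithm $A$ has an asymptotic worst-case ratio if, for some $R>0$ and all instances,

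$$A(\iota)\le R\cdot OPT(\iota)+O(1).\tag{2}$$

Without compulsory items, the optimal gain $G^*=-OPT$ is non-negative. Writing $G_A=-A$ and $\rho=1/R$, inequality (2) becomes

$$G_A(\iota)\ge G^*(\iota)/\rho-O(1).\tag{3}$$

In this case we call $\rho$ the ratio. The *best ratio* is its infimum over semi-online algorithms. Additive terms $O(1)$ may depend on the catalogue, on $M$ and on the algorithm, but not on the list.

We first bound the optimum by quantities that depend only on profit thresholds. Let $D$ be the set of numbers $2^j/M\le 2BC$ with $j\ge0$ an integer. For $v\in V$ and $\delta\in D$, let $\nu(v,\delta)$ be the largest real $\nu$ for which some $q\in[0,2C]^d$ satisfies both of the following:

- $v\cdot q\ge C_v+\delta$;
- for each $i$, the list has at least $\nu v_i$ items of volume $w_i$ and profit at least $q_i$.

If there is no such $q$, set $\nu(v,\delta)=0$.

**Lemma 1**

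*If no item is compulsory and all profits are at most $2C$, then $G^*\le\sum_{v\in V}\sum_{\delta\in D}2\delta\,\nu(v,\delta)$.*

**Proof**

Assume $G^*>0$. Let an optimal solution have total bin cost $\Gamma$ and load $b_i$ items of volume $w_i$, with mean profit $\bar p_i$. The vector $b/\Gamma$ is a convex combination of the points $x/C_t$ of its bins, so it lies in $P$. Writing it as a combination of vertices gives $y_v\ge0$ with $b=\sum_v y_vv$ and $\sum_v y_vC_v\le\Gamma$. Thus

$$G^*\le\sum_{v\in V} y_v(v\cdot\bar p-C_v).$$

Fix $v$ with $y_v>0$. For $0<z\le y_v$ and $v_i>0$, let $q_i(z)$ be the $\lceil zv_i\rceil$-th largest profit among the items of volume $w_i$. It exists because $y_vv_i\le b_i$. For the same reason, its mean over $z$ is at least $\bar p_i$. With $g(z)=v\cdot q(z)-C_v$, we get

$$y_v(v\cdot\bar p-C_v)\le\int_0^{y_v}g(z)\,dz.$$

The number $g(z)$ is a multiple of $1/M$ and is at most $2BC$. It is therefore at most the sum of $2\delta$ over the $\delta\in D$ with $\delta\le g(z)$. Moreover, $g(z)\ge\delta$ implies $z\le\nu(v,\delta)$. Integrating proves the lemma. □

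We now describe an online algorithm, Staged Fit with Rejections (SFR). A *plan* consists of:

- an extreme pattern $v$ and an ordering $i_1,\dots,i_r$ of its support;
- a margin $\delta\in D$;
- thresholds $\theta_2,\dots,\theta_{r-1}\in[0,2C]$, each a multiple of $\delta/(2B)$.

The first and last volumes need no threshold, which is the reason for the exponent $\kappa-2$. For $\kappa\ge2$, the number $\Pi$ of plans satisfies

$$\Pi\le |V|\,\kappa!\sum_{\delta\in D}(6BC/\delta)^{\kappa-2}.\tag{4}$$

Items with the same volume and profit form a *class*. The items of each class are dealt to the plans in cyclic order, and each plan uses its own bins, of the type of $v$. Within a plan, consecutive items of one class, of volume $w_i$, are grouped into *blocks* of $v_i$ items. A block is assigned or rejected when its first item arrives, and is treated from then on as if it were whole.

A bin is at *stage* $l$ if it has been assigned exactly one block of each of $w_{i_1},\dots,w_{i_l}$. Empty bins are at stage 0, and bins at stage $r$ are *complete*. Tables 1 and 2 give the pseudo-code.

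Table 1. Main procedure of SFR

```
for each arriving item, of volume w_i and profit p, do
    if p > 2C then load it alone into a new bin
    else
        give it to the next plan in the cyclic order of its class
        if v_i = 0 in this plan then reject it
        else if the plan has an unfinished block of its class then
            the item follows that block
        else start a new block and call PLACE
reject every bin whose gain is not positive
```

Table 2. PLACE, for a block of item profit $p$ whose volume is the $l$-th of the plan

```
if l = r then
    look for a bin at stage r-1 whose gain with the block is >= delta/2
else if l = 1 then
    take an empty bin
else if p >= theta_l then
    look for a bin at stage l-1 with the most profitable first block
if a bin was found then assign the block to it, else reject the block
```

**Lemma 2**

*Under the assumptions of Lemma 1, for each $v\in V$ and $\delta\in D$, some plan with pattern $v$ and margin $\delta$ produces at least $\nu(v,\delta)/(\kappa\Pi)-O(1)$ bins of gain at least $\delta/2$.*

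**Proof**

Let $r$ be the size of the support of $v$, and let $s=\lfloor\nu(v,\delta)/r\rfloor$. We may assume $s\ge1$. Let $q$ attain $\nu(v,\delta)$. Call an item or block of volume $w_i$ *good* if its profit per item is at least $q_i$.

We cut the list into consecutive windows. Window $l$ ends as soon as it contains $sv_i$ good items of volume $w_i$ for some support index $i$ not yet chosen, and we set $i_l=i$. Each window uses at most $sv_i$ good items of any volume $w_i$ not yet chosen. The list has at least $rsv_i$ of them, so $r$ windows can be formed.

Take the plan with this ordering whose threshold $\theta_l$ is $q_{i_l}$ rounded down to a multiple of $\delta/(2B)$. There are at most $2CM+1$ classes per volume. Hence, in window $l$, the plan starts at least $h=s/\Pi-2(2CM+1)$ good blocks of volume $w_{i_l}$. If $r=1$, each of them completes a bin.

Let $r\ge2$, and call a bin good if its first block is good. We claim that, for $l<r$, at least $h$ good bins have reached stage $l$ or beyond by the end of window $l$. This is clear for $l=1$. For $1<l<r$, every good block of volume $w_{i_l}$ in window $l$ passes the threshold, and advances a good bin whenever one is at stage $l-1$. If this always happens, the claim holds. Otherwise, at some moment of the window no good bin is at stage $l-1$. Then all the good bins that had reached that stage have already advanced, and the claim holds again.

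In window $r$, adding a good block of volume $w_{i_r}$ to a good bin at stage $r-1$ would give a gain of at least

$$v\cdot q-B\cdot\frac{\delta}{2B}-C_v\ge\frac\delta2.$$

So either every such block completes some bin, or at some moment no good bin remains at stage $r-1$. In both cases at least $h$ bins are completed. At most one block per class is unfinished at the end, which affects $O(1)$ bins. □

The next lemma is our tool for lower bounds. Consider lists made of $s$ *phases* followed by a final part. Each phase $l$ has $m$ prescribed *batches* of items, of which only the first $a_l\ge1$ are presented. A bin of the final packing is *perfect* if, for every $l$, it contains an item of phase $l$ and all its items of phase $l$ come from batch $a_l$.

**Lemma 3**

*Let $a_1=1$, and let the first batch have $n_1$ items. For every semi-online algorithm there are $a_2,\dots,a_s$ such that, whatever the final part, the expected number of perfect bins is at most $n_1/m^{s-1}+ksm$. If only $N$ bins are available and $a_1$ may also be chosen, the bound $N/m^s+ksm$ holds.*

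**Proof**

Call an item *late* if it is still in the buffer when its batch ends. At most $ksm$ bins contain a late item.

Call a bin *alive* after phase 1 if it received an item during that phase. Suppose $a_1,\dots,a_{l-1}$ are fixed, and present all $m$ batches of phase $l$. Let $Z_a$ be the number of alive bins that receive their first item of phase $l$ during batch $a$. Choose $a_l$ to minimize $\mathbb E Z_a$, and keep alive only the bins counted by $Z_{a_l}$. The expected number of alive bins falls by a factor of at least $m$. Ending the phase after batch $a_l$ does not change what the algorithm has done up to that point.

Every perfect bin without late items is alive after phase $s$, which proves the first bound. For the second, declare all $N$ bins alive at the start and apply the same step to phase 1. □

We can now prove the main result.

**Theorem 1**

*Fix a catalogue with unlimited bins, and suppose that no item is compulsory. As $M\to\infty$, the best ratio is*

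$$1\ \text{ if }\kappa=1,\qquad\Theta(\log M)\ \text{ if }\kappa=2,\qquad\Theta(M^{\kappa-2})\ \text{ if }\kappa\ge3.$$

*The implied constants depend only on the catalogue. The upper bounds are attained by deterministic online algorithms.*

**Proof**

*Upper bounds.* Let $\kappa=1$. Accept an item of volume $w_i$ when its profit exceeds $u_i$, and pack each volume separately in a type attaining $u_i$. By (1), every solution pays at least $u_i$ per loaded item of volume $w_i$. Hence this algorithm is within $dC$ of the optimum.

Let $\kappa\ge2$. An item of profit $p>2C$ adds at most $p$ to the optimum and earns SFR at least $p/2$. On the remaining items, Lemmas 2 and 1 give

$$G_{SFR}\ge\sum_{v,\delta}\frac\delta2\cdot\frac{\nu(v,\delta)}{\kappa\Pi}-O(1)\ge\frac{G^*}{4\kappa\Pi}-O(1).$$

So SFR has ratio at most $4\kappa\Pi$. The sum in (4) has $O(\log M)$ terms, and for $\kappa\ge3$ it is a geometric sum of order $M^{\kappa-2}$.

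*Isolating one pattern.* Take $v\in V$ with support of size $\kappa\ge2$, and rename its support $\{1,\dots,\kappa\}$. Our lists use only these volumes. Since $v/C_v$ is a vertex and $0\in P$, some linear function $\pi$ equals 1 at $v/C_v$ and is smaller on the rest of $P$. Since $(v-e_i)/C_v\in P$, we have $\pi_i>0$ for $i\le\kappa$.

There are finitely many patterns, so some $\gamma>0$ satisfies $\pi\cdot x\le C_t-\gamma$ whenever $x/C_t\ne v/C_v$. Fix $\eta>0$ smaller than $\gamma/B$ and than $\pi_1,\dots,\pi_\kappa$. Then:

(∗) If every item of volume $w_i$ has profit within $\eta$ of $\pi_i$, every bin of positive gain has pattern $\mu v$ and cost $\mu C_v$ for some $\mu>0$.

Let $q_i^0=\lfloor M\pi_i\rfloor/M$, and let $N$ be a large integer.

*Lower bound for $\kappa\ge3$.* Put $m=\lfloor\eta M/B^2\rfloor$, which is positive for large $M$. We use $\kappa-1$ phases. Phase 1 has $Nv_1$ items of volume $w_1$ and profit $q_1=q_1^0$. For $2\le l<\kappa$, batch $a$ of phase $l$ has $Nv_l$ items of volume $w_l$ and profit $q_l^0+aB/M$.

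Choose the $a_l$ by Lemma 3, and let $q_l=q_l^0+a_lB/M$. The final part has $Nv_\kappa$ items of volume $w_\kappa$. Their profit $q_\kappa$ is the least multiple of $1/M$ for which $v\cdot q>C_v$. Thus

$$1/M\le v\cdot q-C_v\le v_\kappa/M.\tag{5}$$

All profits in the phases are within $\eta/B$ of the corresponding $\pi_l$. Since $\pi\cdot v=C_v$, it follows that $|q_\kappa-\pi_\kappa|\le(B-1)\eta/B+1/M\le\eta$. So (∗) applies.

By (∗) and (5), the gain of any bin is at most $\mu v_\kappa/M\le B/M$. An item from a batch $a<a_l$ lowers this bound by at least $B/M$. Therefore only perfect bins have positive gain, and

$$\mathbb E\,G_A\le\frac BM\cdot\frac{NB}{m^{\kappa-2}}+O(1).$$

The last batches of the phases and the final part fill $N$ bins with pattern $v$, so $G^*\ge N/M$. Letting $N\to\infty$ gives $\rho\ge m^{\kappa-2}/B^2$.

*Lower bound for $\kappa=2$.* Define phase 1, $q_1$ and $q_2$ as above. Now $|q_2-\pi_2|\le B/M$. Let $J=\lfloor\log_2(\eta M/B)\rfloor$. After phase 1, present batches $j=0,\dots,J-1$, each with $Nv_2$ items of volume $w_2$ and profit $q_2+(2^j-1)/M$. Again (∗) applies.

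By (∗), each bin type has at most one pattern that allows positive gain. Let $z_j$ be the expected number of bins that reach this pattern during batch $j$. Each such bin contains an item of phase 1, so $\sum_jz_j\le NB$. Its gain is at most $B2^j/M$.

If the list stops after batch $j$, then $G^*\ge N2^j/M$, and emptying the buffer affects at most $k$ bins. Inequality (3) therefore gives

$$N/\rho\le B\sum_{i\le j}2^{i-j}z_i+O(1).$$

Summing over $j$ yields $JN/\rho\le2B^2N+O(1)$, so $\rho\ge J/(2B^2)$. □

The proof uses only that the patterns of each type form a finite family closed under removing items. It therefore also applies to bins with several capacities, such as weight and volume. It also shows that no finite ratio exists for real profits when $\kappa\ge2$.

In Theorem 2 we admit compulsory items. The first step is the sign argument of Lemma 1 in Baldi et al. (2014).

**Theorem 2**

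*Fix a catalogue with unlimited bins and any $M$, and allow both compulsory and non-compulsory items of every volume. Some semi-online algorithm satisfies (2) if and only if $\kappa=1$, and then $R=1$.*

**Proof**

Compulsory items make $OPT$ arbitrarily large, and highly profitable items make it arbitrarily negative. Since $A\ge OPT$, inequality (2) forces $R=1$. If $\kappa=1$, the algorithm of Theorem 1 stays within $dC$ of the optimum when it also accepts all compulsory items.

Let $\kappa\ge2$, with volumes in increasing order. By (1), there is a least $i$ such that some pattern $x$ of some type $t$, supported in $\{1,\dots,i\}$, has $u\cdot x>C_t$. By the definition of $u_1$, we have $i\ge2$. Present $Nx_j$ compulsory items of volume $w_j$ for each $j<i$.

Define the *excess* of an open bin as its cost minus the sum of the values $u_j$ of its items. By the choice of $i$, excesses are non-negative, and they take finitely many values. The list could stop here, with optimum at most $N\sum_{j<i}u_jx_j+O(1)$. So $R=1$ implies that the expected number of bins with positive excess is $O(1)$. A bin with zero excess has no room for $w_1$, again by the choice of $i$, and hence has no room for $w_i$.

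Now present $Nx_i$ compulsory items of volume $w_i$. They require new bins of expected cost at least $Nu_ix_i-O(1)$. The algorithm pays at least $N\,u\cdot x-O(1)$ in total, whereas $OPT\le NC_t$. This contradicts $R=1$. □

With a limited fleet, a plan can no longer open a bin for every block of its first volume. Theorem 3 shows that this costs exactly one more threshold. Let $\kappa'$ be the largest value of $\kappa$ obtained by keeping a single bin type.

**Theorem 3**

*Suppose that no item is compulsory, profits are at most $2C$, and only $L_t$ bins of type $t$ may be opened, with $L_t$ known in advance. Require (3) for all fleets, with an additive term independent of the fleet. As $M\to\infty$, the best ratio is $\Theta(\log M)$ if $\kappa'=1$ and $\Theta(M^{\kappa'-1})$ otherwise.*

**Proof**

Let $V$ consist of the extreme patterns of each type taken alone. Apply the proof of Lemma 1 to the optimal bins of each type separately. For a pattern of type $t$ we get $y_v\le L_t$, so the lemma holds with $\nu(v,\delta)$ capped at $L_t$.

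When $r\ge2$, give each plan a further threshold $\theta_1$, which a block must reach to open a bin. The bound (4) holds with $\kappa'!$ in place of $\kappa!$ and exponent $\kappa'-1$. Give each plan $\lfloor L_t/\Pi\rfloor$ bins. In Lemma 2, round $q_{i_1}$ down to obtain $\theta_1$, and call every opened bin good. At least $\min(h,\lfloor L_t/\Pi\rfloor)=h$ bins are opened by the end of window 1. The rest of the argument is unchanged.

For the lower bound, supply $N$ bins of a type attaining $\kappa'$ and no others. If $\kappa'\ge2$, use the first lower bound construction of Theorem 1, with $m$ batches in phase 1 as well. The second bound of Lemma 3 gives $\rho\ge m^{\kappa'-1}/B$. If $\kappa'=1$, use the second construction without phase 1. The fleet itself gives $\sum_jz_j\le N$. □

We next determine how the ratio grows with the capacity.

**Theorem 4**

*Consider one bin type in unlimited supply, with integer capacity $W$, volumes $1,\dots,W$, and no compulsory items.*

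*(a) We have $\kappa=\lfloor\log_2(W+1)\rfloor$. Thus, for fixed $W\ge7$ and fixed cost, the best ratio is $\Theta(M^{\lfloor\log_2(W+1)\rfloor-2})$.*

*(b) For integer profits, the largest best ratio over all $W,C\le U$ is $U^{\Theta(\log U)}$. The lower bound holds even if $W=U$, $C=U-1$ and profit equals volume, so that the gain counts the exactly filled bins.*

**Proof**

(a) Let $v$ be an extreme pattern. If two different subsets $S,S'$ of its support had equal total volume, $v$ would be the midpoint of the patterns $v\pm(\mathbf 1_S-\mathbf 1_{S'})$. Hence the subset sums are distinct integers in $[0,W]$, and $2^\kappa\le W+1$.

Conversely, let $r=\lfloor\log_2(W+1)\rfloor$ and consider the $r$ volumes

$$W-2^{r-1}+1,\quad 2^{r-2},\ \dots,\ 2,\ 1.$$

The first exceeds $W/2$. The patterns using only these volumes span a face of $P$. The lexicographically largest of them has one item of each volume, and it gives a vertex.

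(b) Here $M=1$, $B\le U$ and $|V|\le(U^2+1)^\kappa$. By (a) and (4), $4\kappa\Pi=U^{O(\log U)}$.

For the lower bound, let $f$ be the least positive integer not dividing $U$, so that $f=O(\log U)$. Put $r=\lfloor(\log_2U)/6\rfloor$ and $m=2^r$. We use $r$ phases, in which batch $a$ of phase $l$ has $N$ items of volume

$$f\,(2^{4r}+2^{2r}\,2^{l-1}+a).$$

Choose the $a_l$ by Lemma 3. Let $H$ be the total volume of one item from the last batch of each phase. For large $U$ we have $H<f2^{5r}<U/2$. The final part has $N$ items of volume $U-H$, so $G^*\ge N$.

A full bin contains a final item, because $f$ does not divide $U$, and it cannot contain two. Its other items therefore have total volume $H$. Over at most $r$ items, the third terms in the parentheses add up to less than $2^{2r}$, and the last two terms add up to less than $2^{4r}$. It follows that there are exactly $r$ other items, that their powers $2^{l-1}$ add up to $2^r-1$, and that their batch indices add up to $\sum_la_l$.

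The only way to write $2^r-1$ as a sum of $r$ powers of two is its binary expansion. So the bin has one item from each phase, and each comes from batch $a_l$. Every full bin is thus perfect, and Lemma 3 gives $\rho\ge m^{r-1}=2^{r(r-1)}$. □

Theorem 5 shows that the same growth appears for real data once the algorithm has a small advantage.

**Theorem 5**

*Let all items be non-compulsory, with real volumes in $(0,1]$ and real non-negative profits. The optimum uses unlimited bins of capacity 1 and cost 1. The algorithm uses unlimited bins of capacity $1+\varepsilon$ and cost $1-\varepsilon$. As $\varepsilon\to0$, the best ratio is $\exp(\Theta(\log^2(1/\varepsilon)))$.*

**Proof**

For the lower bound, rescale the lists of Theorem 4(b), with $U=\lfloor1/(2\varepsilon)\rfloor$ and cost $U-1/2$. The enlarged capacity is below $U+1$, and the reduced cost is above $U-1$. So only bins of load $U$ are profitable. Each gains less than 1 for the algorithm, while $G^*\ge N/2$.

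For the upper bound, let $\sigma=\Theta(\varepsilon)$ be small enough, with $1/\sigma$ an integer. Ship items of profit above 2 alone, as before. Split each optimal bin for the other items greedily into sets of profit in $[1,3]$ and a remainder of profit below 1. This yields at least $G^*/3$ disjoint sets of volume at most 1. We modify the items online in three steps.

1. Reject an item if $p<\sigma w$. Otherwise replace $w$ by $\max(w,\sigma p)$, and lower $p$ until the density $p/w$ is a multiple of $\sigma$. At most $\sigma^{-2}$ densities remain, all in $[\sigma,1/\sigma]$.
2. If $w\ge\sigma^5$, round $w$ up to a multiple of $\sigma^6$ and $p$ down to a multiple of $\sigma^7$.
3. Group smaller items of equal density into bundles, closing a bundle when its volume reaches $\sigma^4$. At its first item, declare the bundle as one item of volume $\sigma^4+\sigma^5$ and profit $\sigma^4$ times the density.

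If a set has volume $z$ of small items of one density, replace them by $\lfloor z/(\sigma^4+\sigma^5)\rfloor$ bundles. There are enough bundles to do this for all sets. Rounding down loses at most $\sigma^3$ in profit per density. Altogether, each set now has volume at most $1+O(\sigma)$ and profit at least $1-O(\sigma)$.

For a suitable integer constant $c$, each set therefore gains at least $\sigma$ in a bin of capacity $1+c\sigma$ and cost $1-c\sigma$. We take $c\sigma\le\varepsilon$. After scaling by $\sigma^{-7}$, Theorem 4(b) applies with $U\le2\sigma^{-7}$. Unfinished bundles lose only $O(1)$, so the ratio is at most $3\sigma^{-1}U^{O(\log U)}$. □

Finally, we consider the offline absolute ratio, that is, (3) without its additive term. The greedy rule below and the encoding of graph edges as items come from set packing (Halldórsson, 2000; Lehmann et al., 2002). The new step is to enforce the encoding with one capacity of polynomial size. It uses a sum of squares, in the spirit of Behrend (1946).

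**Theorem 6**

*Consider $n$ non-compulsory items, integer data and unlimited bins. The absolute ratio $\sqrt n$ is attainable in pseudo-polynomial time. For every $\varepsilon>0$, attaining $n^{1/2-\varepsilon}$ is NP-hard, even with one bin type, profit equal to volume, and all numbers polynomial in $n$.*

**Proof**

Among the unloaded items, repeatedly load a set $S$ into a bin so as to maximize its gain $g(S)$ divided by $\sqrt{|S|}$, as long as this is positive. A knapsack recursion over volume and cardinality finds the set and the bin type.

Charge each profitable optimal bin $S^*$ to the first greedy set $S$ that meets it. Then $g(S^*)\le g(S)\sqrt{|S^*|/|S|}$. At most $|S|$ disjoint sets are charged to $S$. By the Cauchy–Schwarz inequality, their total gain is at most $g(S)\sqrt n$.

For the hardness result, take a graph on vertices $1,\dots,s$, and let $Z=s^2(s+1)^4$. For each edge $e=\{a,b\}$, define

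$$\varphi_e(z)=(z-a)^2(z-b)^2$$

and create an item of volume $\varphi_e(Z)$. Let $H$ be the total volume of these items, and put $W=2H+2$ and $C=W-1$. For each vertex $a$, create an item of volume $W-\sum_{e\ni a}\varphi_e(Z)$. Profits equal volumes, so only full bins are profitable, each with gain 1.

A full bin contains exactly one vertex item, say that of $a$. Its set $F$ of edges makes the polynomial

$$\sum_{e\in F}\varphi_e-\sum_{e\ni a}\varphi_e$$

vanish at $Z$. This polynomial has integer coefficients of absolute value below $Z$. Its lowest non-zero coefficient would have to be divisible by $Z$, so it is identically zero.

Evaluating at $a$ gives $\sum_{e\in F}\varphi_e(a)=0$. Each term is a square, so every edge of $F$ contains $a$. Comparing volumes shows that $F$ consists of all such edges.

Disjoint full bins thus correspond exactly to independent sets of the graph. We have $s\le n\le s^2$ and $W=O(s^{26})$. A ratio $n^{1/2-\varepsilon}$ would approximate the maximum independent set within $s^{1-2\varepsilon}$, which is NP-hard (Zuckerman, 2007). □

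## 4. Conclusion

For every finite catalogue with unlimited bins and discrete profits, we have determined whether the semi-online GBPP admits an asymptotic worst-case ratio, and the order of the best one. Without compulsory items a finite ratio always exists. Its growth is governed by the number of different volumes that an extreme pattern combines, and neither a finite buffer nor randomization changes its order. With compulsory items, a ratio exists only when mixing volumes brings no saving.

The ratios and the additive terms are large. For capacity 100 and all integer volumes, the best ratio already grows as $M^4$. The results therefore mark the limits of worst-case guarantees, and SFR is not proposed as a practical heuristic. The leading constant in Theorem 1 and the constant in the exponent of Theorem 4(b) remain open.
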